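# Truthful Pricing of Social Visibility with Private Values and Costs: An $O(\log\log m)$ Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online social network can sell visibility by hiring *suppliers* and linking them to *requesters* who want a larger audience. We study this market when both sides are strategic. Each requester has a private per-unit value and a public monotone submodular visibility function. Each of the $m$ suppliers has a private lump-sum cost. The operator has a reward budget and controls which hired suppliers each requester may use.

We design a randomized polynomial-time mechanism that uses no prior. For every outcome of its coins, it is dominant-strategy truthful on both sides and respects the budget. The expected value it delivers to requesters is an $\Omega(1/\log\log m)$ fraction of the full-information optimum. When at most $b$ suppliers are hired at a fixed per-unit price, and requesters have known independent priors of finite support, it earns the same fraction of the optimal revenue. In that market, posted per-unit prices can lose a factor $\Omega(\log m/\log\log m)$ even if they are personalized.

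## I. Introduction

Content in an online social network (OSN) reaches the users within a few hops of its author, so new followers have commercial value. Zheng, Xie and Lui [1] proposed that the operator sell them. The operator posts per-unit prices, greedily selects at most $b$ willing suppliers, and links them to the requesters who accept.

The analysis in [1] takes all valuations as input and compares the result with the best posted price. An operator usually does not know the valuations, and posted prices may be far from optimal. This leads to our question: *how much of the value of a visibility market can be realized in polynomial time when both sides may lie?*

The difficulty is that suppliers are shared. A higher bid can change an early greedy choice, and with it the marginal values of other requesters. A supplier that the bidder wanted may then lose its support. Thus bidding more can bring less visibility, and no payment rule makes such an algorithm truthful. Exact optimization avoids this problem but is NP-hard. The operator must also learn the suppliers' costs without exceeding its budget.

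Our contributions are:

- **A two-sided mechanism.** For public monotone submodular visibility functions, private per-unit values and private lump-sum costs, we give a universally truthful, budget-feasible, polynomial-time $O(\log\log m)$-approximation to the requesters' total value (Theorem 4). The ratio does not depend on the number of requesters, the budget or the range of values. We know of no earlier sub-logarithmic guarantee with universal truthfulness in polynomial time, even for equal public costs.
- **Near-optimal revenue.** With a limit of $b$ suppliers, a fixed supplier price, and known independent priors of finite support, we approximate the revenue of the best Bayesian mechanism within $O(\log\log m)$ (Corollary 1).
- **A limit of posted prices.** In that market, personalized per-unit prices can lose a factor $\Omega(\log m/\log\log m)$ (Theorem 1).

Unlike [1], we let the operator link a requester to only some of the hired suppliers. Our guarantees are asymptotic, and their constants are large and not optimized.

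## II. Model & Problem Formulation

### A. The Visibility Model

**Visibility.** The OSN is a directed graph with a visibility threshold $\tau$. Let $\mathcal V(u,d)$ be the set of users whose distance to $u$ is at most $d$. There are $n$ requesters and, disjoint from them, $m\ge16$ suppliers. Links from a supplier set $S$ increase the visibility of requester $r$ by
$$
f_r(S)=\Big|\bigcup_{j\in S}\mathcal V(j,\tau-1)\setminus\mathcal V(r,\tau)\Big|.
$$
We use only that each $f_r$ is public, monotone, submodular, computable in polynomial time, and zero on $\emptyset$. We write $f(S'\mid S)=f(S'\cup S)-f(S)$ and abbreviate $\{j\}$ to $j$.

**Outcomes.** The operator hires a set $M$ and links each requester $r$ to a subset $S_r\subseteq M$. The sets $S_r$ may overlap. A purchased link carries only its buyer's content, so $r$ receives $x_r=f_r(S_r)$.

### B. The Two-Sided Market

**Requesters and suppliers.** Requester $r$ has a private value $w_r\ge0$. Her utility is $w_rx_r$ minus her payment. Supplier $j$ has a private cost $c_j\ge0$ of being hired. His utility is his reward minus any cost incurred. The rewards must total at most the budget, which we normalize to $1$.

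The *welfare* of an outcome is $\sum_r w_rx_r$. As usual in budget-feasible procurement, costs enter through the budget and are not subtracted. With $c(M)=\sum_{j\in M}c_j$, define
$$
F_w(M)=\sum_r w_rf_r(M),\qquad \mathrm{OPT}=\max_{c(M)\le1}F_w(M).
$$
If all costs equal $1/b$, the constraint becomes $|M|\le b$, as in [1].

**Truthfulness.** Call a deterministic allocation rule *admissible* if the following hold at all reports:

1. $x_r$ is nondecreasing in $w_r$.
2. A hired supplier remains hired if he lowers his cost.
3. The thresholds of the hired suppliers total at most $1$. A supplier's *threshold* is the supremum of the reports at which he is hired.

Charge requester $r$ the amount
$$
w_rx_r(w_r)-\int_0^{w_r}x_r(z)\,dz, \tag{1}
$$
and pay each hired supplier his threshold. By Myerson's lemma [2], truthful reporting is then a dominant strategy and gives nonnegative utility. A distribution over such mechanisms is *universally truthful*.

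**Problem 1 (Truthful visibility pricing).** Find a polynomial-time distribution over admissible rules whose expected welfare approximates $\mathrm{OPT}$ for every $w$ and $c$.

## III. Algorithms for Truthful Pricing

We first show that posted per-unit prices are insufficient. We then design the subroutines of our mechanism and combine them. All proofs are in the Appendix.

### A. Hardness Analysis

A *per-unit scheme* offers each requester a price per unit of visibility. The prices may be personalized and random, but are fixed before values are observed. After seeing who accepts, the scheme chooses suppliers and links in any way.

**Theorem 1.** *For every integer $K\ge2$, there is an OSN with $\tau=2$, at most $2(2K)^{2K}$ suppliers who require no reward, a limit $|M|\le b$, and i.i.d. requester values of finite support, with the following property. Every per-unit scheme earns at most $18/K$ times the expected revenue of some truthful mechanism.*

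The gap is $\Omega(\log m/\log\log m)$, and it persists even if suppliers are selected optimally.

**Our approach.** We split each requester's gain into a heavy part and a light part.

- The *heavy* part comes from suppliers that she could justify hiring alone if her bid were polylogarithmically larger. We round bids into tiers of that width and guarantee in each tier the most that the tier below could receive. The rounding costs a factor $O(\log\log m)$.
- The *light* part consists of small contributions to each supplier. These concentrate, so suitable suppliers can be learned from a sample of requesters who are not served.

We use the parameters
$$
T=\lceil\log_{4/3}m\rceil+1,\qquad \kappa=\lceil4\ln(160\,Tm(m+1))\rceil,\qquad \Lambda=T\kappa .
$$
Let $L$ be the least positive integer with $2^L\ge2\cdot10^{11}L\Lambda$, and put $\Gamma=2^L$. Then $\Lambda=O(\log^2m)$ and $L=O(\log\log m)$. Let $\beta=1/50$, and call supplier $j$ *cheap* if $c_j\le\beta/4=1/200$.

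### B. Design & Analysis of `Share`

This subroutine extends the proportional-share rule of [3], [4] to several lists in which the same supplier may appear.

For a normalized monotone submodular function $g$, we define two kinds of list of cheap suppliers. Each entry $j$ has a *gain* $\mu>0$ and a *ratio* $c_j/\mu$, and each prefix has a *value*. Ties are broken by supplier index.

- **Greedy list.** Given the current prefix $Q$, append the supplier of least ratio, where the gain is $g(j\mid Q)$. Stop when no gain is positive. The value of $Q$ is $g(Q)$.
- **Singleton list.** Sort the suppliers with $g(j)>0$ by ratio, where the gain is $g(j)$. The value of a prefix is its largest gain, or zero if it is empty.

In both kinds, ratios are nondecreasing, and an entry raises the prefix value by at most its gain. Multiplying $g$ by a positive number does not change the order.

**Algorithm 1:** `Share`$(g_1,\dots,g_k)$, with all lists of one kind.

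1. Merge the $k$ lists by ratio. Break ties by list index, and keep the order within each list.
2. The *total* at an entry is the sum of the $k$ prefix values up to and including that entry. Accept the entry if its ratio times its total is at most $\beta$.
3. For a greedy list $i$, let $X_i$ be its accepted suppliers. For a singleton list $i$, let $X_i$ contain only its accepted supplier of largest gain, if any, with ties broken by index.
4. Hire $\bigcup_iX_i$.

Write $\Phi=\sum_i g_i(X_i)$.

**Lemma 1.** *The output of* `Share` *has the following properties.*

*(a) $\sum_i c(X_i)\le\beta$.*

*(b) For every $i$ and cheap $j$, greedy lists satisfy $g_i(j\mid X_i)\le100\,\Phi c_j$. Singleton lists satisfy $g_i(j)\le\max\{g_i(X_i),100\,\Phi c_j\}$.*

*(c) If $g_i$ is multiplied by $\lambda\ge1$, every accepted entry of list $i$ remains accepted.*

In particular, for one greedy list with output $X$ and any set $S$ of cheap suppliers with $c(S)\le1$,
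$$
g(X)\ge g(S)/101. \tag{2}
$$

**Lemma 2.** *Fix $g_1,\dots,g_k$. A supplier hired by* `Share` *remains hired if he lowers his cost. The thresholds of the hired suppliers total at most $12\beta$.*

Lemma 2 shows that three runs of `Share` fit in the budget together.

### C. Design & Analysis of `TieredLinks`

One run of `Share` selects a common supplier set. Two further runs charge a supplier's cost separately for each requester who uses him, and provide personal guarantees.

**Algorithm 2:** `TieredLinks`$(s)$, for an offset $s\in\{0,\dots,L-1\}$.

1. Round each $w_r>0$ down to the nearest $h_r\in\{2^s\Gamma^t:t\in\mathbb Z\}$. If $w_r=0$, put $h_r=0$.
2. Let $G$ be the output of `Share` on the one greedy list of $F_h$.
3. Run `Share`$(h_1f_1,\dots,h_nf_n)$ once with greedy lists and once with singleton lists. Let $D_r$ be whichever of $r$'s two output sets has larger $f_r$-value.
4. Hire every supplier hired in these three runs.
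5. Let $\ell_r(z)$ be the value $f_r(D_r)$ that Step 3 would give if $h_r$ were replaced by $z$. The *floor* of $r$ is $\ell_r(h_r)$, and her *cap* is $y_r=\ell_r(\Gamma h_r)$.
6. Let $G_r=\{j\in G:f_r(j)\le y_r\}$. If $f_r(G_r)\le y_r$, put $S'_r=G_r$. Otherwise, order $G_r$ by index. Let $S'_r$ be the better of its longest prefix of value at most $y_r$ and the next supplier alone.
7. Link $r$ to the better of $D_r$ and $S'_r$.

For the analysis, construct $H_r\subseteq G$ as follows. Start from $\emptyset$ and keep adding any $j\in G$ with
$$
\Gamma h_rf_r(j\mid H_r)>200\,\mathrm{OPT}\,c_j, \tag{3}
$$
until none remains. Define
$$
\mathrm{Heavy}(s)=\sum_rh_rf_r(H_r),\qquad \mathrm{Light}(s)=\sum_rh_rf_r(G\mid H_r).
$$
These two quantities sum to $F_h(G)$.

**Theorem 2.** *For every offset $s$,* `TieredLinks`$(s)$ *is admissible and has welfare at least $\mathrm{Heavy}(s)/12$.*

The common set $G$ may change arbitrarily when a requester changes tier. This does not affect truthfulness, because the cap of one tier is the floor of the next.

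### D. Design & Analysis of `SampleClock`

Greedy selection makes many adaptive choices, so it could overfit a single sample of requesters. We instead hire in $T$ rounds and use a fresh sample in each. Costs are elicited through falling prices.

**Algorithm 3:** `SampleClock`.

1. Independently make each supplier a *scout* with probability $1/2$. Independently place each requester in the group $Z$ with probability $1/2$, in the *customer* group $C$ with probability $1/4$, or in one of the batches $B_1,\dots,B_T$ with probability $1/(4T)$ each. Draw $T$ independent uniform orders of the suppliers.
2. Simulate `Share` on the scouts with the one greedy list of $\sum_{r\in Z}w_rf_r$. Let $\theta$ be the resulting value divided by $10^6L$. If $\theta=0$, hire nobody and stop.
3. Put $M=\emptyset$. Let the active set $A$ consist of the non-scouts with $c_j\le1/2$. Give each the price $p_j=1/2$.
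4. For $t=1,\dots,T$:
   - Let $P=\sum_{j\in A}p_j$. If $P\le1/2$, add all of $A$ to $M$ and go to Step 5.
   - Say that $j\in A$ *passes* at the current $M$ if
   $$
   T\sum_{r\in B_t}\min\{w_rf_r(j\mid M),\ \theta p_j/\Lambda\}\ge4\theta p_j .
   $$
   - While the passing suppliers have total price greater than $P/2$, add the next member of $A$ in the $t$-th order to $M$, whether or not he passes. Go to Step 5 as soon as the prices of the members of $M$ total at least $1/2$.
   - Halve the price of every unhired member of $A$ who does not pass. Remove from $A$ the hired suppliers and those with $c_j>p_j$.
5. Hire $M$ at the current prices and link it to every customer. Other requesters receive nothing.

Put $U=\mathrm{OPT}/L$, and consider the condition
$$
F_w(j)\le10^{-6}U\quad\text{for every } j \text{ with } c_j\le1. \tag{4}
$$

**Theorem 3.** `SampleClock` *is admissible for every outcome of its coins. If (4) holds and $\mathrm{Light}(s)\ge U/808$ for some $s$, its expected welfare is at least $10^{-9}U/80$.*

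Thus `SampleClock` handles the case in which the value lies mostly in the light parts.

### E. The Combined Mechanism

Let `BestSingle` hire the supplier maximizing $F_w(j)$ among those with $c_j\le1$, if any, and link him to everyone. Ties are broken by index. Our mechanism runs one of the following, each with probability $1/3$: `BestSingle`, `TieredLinks` with a uniform offset, or `SampleClock`.

**Theorem 4 (Main theorem).** *In the market of Section II, the combined mechanism is universally truthful and individually rational for both requesters and suppliers. Its rewards never exceed the budget. It runs in time polynomial in $n$, $m$ and the bit length of the inputs and function values. For every $w$ and $c$, its expected welfare is*
$$
\Omega\!\left(\frac{\mathrm{OPT}}{\log\log m}\right).
$$

## IV. Revenue and Division of Rewards

We now return to the supplier model of [1]. The operator posts a per-unit price $q$ and may use at most $b$ of the suppliers who accept it. Its revenue is the requesters' total payment minus $q\sum_rx_r$. We do not tie requesters' prices to $q$.

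For each $r$, divide $x_r$ among $S_r$ by the Shapley value of $f_r$ restricted to $S_r$, and pay $q$ per unit. These shares are nonnegative and sum to $x_r$. It is therefore dominant for a supplier to accept exactly when his per-unit cost is at most $q$.

**Corollary 1.** *Fix $q$, $b$ and the accepting suppliers. Suppose the requesters' values are independent, with known distributions of finite support. There is a polynomial-time, universally truthful, individually rational mechanism whose expected revenue is an $\Omega(1/\log\log m)$ fraction of that of any Bayesian incentive-compatible, interim individually rational mechanism with the same $q$, $b$ and suppliers.*

The benchmark includes every per-unit scheme and may use unlimited computation.

## V. Related Work

The visibility market is due to [1]. With equal public costs, our problem is an excludable, single-parameter form of the combinatorial public project problem [5]. When the whole submodular valuation is private, efficient truthful mechanisms lose polynomial factors [5], [6]. Dughmi [7] obtains the ratio $1-1/e$ for matroid rank sums, which include coverage functions. That ratio is better than ours, but his mechanism is truthful only in expectation and has no strategic suppliers. Cohen et al. [8] combine exclusion with sampling for public projects with interdependent values.

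Goel, Karande and Wang [9] study a private scalar times a public function when goods cannot be shared, and obtain a logarithmic ratio in polynomial time. Hartline and Lucier [10] convert general single-parameter algorithms into mechanisms with almost no loss, but obtain Bayesian incentive compatibility and need priors.

The closest analysis is that of Feldman, Gkatzelis, Gravin and Schoepflin [11]. They give $O(\log\log k)$-approximate clock auctions for yes-or-no service with $k$ maximal feasible sets. They also separate small concentrated values from large ones. Our setting has many service levels, private costs and exponentially many supplier sets. By [12], individually rational, obviously strategy-proof mechanisms that never pay bidders lose $\Omega(\log\log k/\log\log\log k)$ in the setting of [11]. That setting is our case $b=1$, $m=k$ with zero-one functions. We claim only dominant-strategy truthfulness, so this bound does not show that our ratio is near optimal.

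Several of our tools are borrowed. Proportional sharing and its payment analysis for one greedy list come from Singer [3] and Chen, Gravin and Lu [4]. Estimating the optimum from unhired suppliers follows [13]. `SampleClock` combines descending clocks [14] with the adaptive sequencing of Balkanski, Rubinstein and Singer [15]. Randomly shifted geometric rounding is standard. What we add is the floor-and-cap construction, the payment bound for lists that share suppliers, and the use of fresh, clipped samples to run the clock.

## VI. Conclusions

With public submodular visibility functions and control over individual links, an operator can elicit both values and costs truthfully, within budget and in polynomial time, at a loss of $O(\log\log m)$. With a fixed supplier price and independent priors of finite support, the same bound holds for revenue, exponentially improving on the worst case of per-unit prices. Whether a constant ratio is possible remains open.

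## Appendix: Proofs

### A. Proof of Theorem 1

Take $n=(2K)^K$ requesters and $b=4nK$. For each $l=1,\dots,K$, each requester has $(2K)^l$ suppliers of class $l$. Such a supplier has $K^{K-l}-1$ private followers and already follows every other requester. There are no other edges. He therefore adds $K^{K-l}$ to his own requester's visibility and nothing to anyone else's. Also $m\le2n^2$.

Values lie in $\{0,v_1,\dots,v_K\}$, where $v_i=K^{i-K}$ and $\Pr[w_r\ge v_i]=(2K)^{-i}$.

**Per-unit schemes.** Condition on the prices. A price outside $(0,1]$ earns nothing. Otherwise, let $i$ be the least index such that $r$'s price is at most $v_i$. She accepts with probability $(2K)^{-i}$, and each of her class-$l$ suppliers then earns at most $K^{i-l}$. Her classes $l\le i$ contribute at most
$$
(2K)^{-i}\sum_{l\le i}(2K)^lK^{i-l}\le2
$$
in expectation. Every other selected supplier earns at most $1/K$. The expected revenue is thus at most $2n+b/K=6n$.

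**A truthful mechanism.** Visit the requesters in a fixed order. If at least $n$ of the $b$ slots remain, give a requester of value $v_i$ her whole class $i$, with reports rounded down to the support. Her visibility $2^iK^K$ increases with $i$, so the payments (1) are truthful. Given that enough slots remain, her expected payment is at least
$$
\sum_{i=1}^K(2K)^{-i}\,v_i\,2^{i-1}K^K=K/2 .
$$
Each requester uses at most $K$ slots in expectation. By Markov's inequality, her predecessors use at most $3nK\le b-n$ slots with probability at least $2/3$. The expected revenue is at least $nK/3$. ∎

### B. Proof of Lemma 1

Ratios and totals are nondecreasing along the merged list. Hence the accepted entries form a prefix, and its total is $\Phi$. The first rejected entry, with ratio $\rho$ and gain $\mu$, has $\rho(\Phi+\mu)>\beta$ and $\rho\mu\le\beta/4$. Therefore
$$
\rho\Phi\le\beta\ \text{ for accepted entries},\qquad \rho\Phi>\beta/2\ \text{ for rejected entries}. \tag{5}
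$$

(a) The gains of the output entries sum to $\Phi$, and each has ratio at most $\beta/\Phi$.

(b) If a greedy list is accepted entirely, all remaining gains are zero. Otherwise its first rejected entry has the least ratio given $X_i$, and (5) applies. In a singleton list, an accepted $j$ has $g_i(j)\le g_i(X_i)$, and (5) applies to a rejected $j$.

(c) Consider an accepted entry of list $i$ with ratio $\rho$. Write its total as $a+o$, where $a$ comes from list $i$. After scaling, its ratio is $\rho/\lambda$ and no new entry precedes it. Its total becomes $\lambda a+o'$ with $o'\le o$. Thus $(\rho/\lambda)(\lambda a+o')\le\rho(a+o)\le\beta$. ∎

### C. Proof of Lemma 2

**Monotonicity for greedy lists.** The merge repeatedly takes the pair $(i,j)$ of least ratio given the current prefixes. Suppose a hired supplier $j$ lowers his cost. The old and new processes agree until the new one first takes an entry of $j$. This happens no later than in the old process.

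If the new cost is zero, that entry is accepted. Otherwise it has the largest current gain among $j$'s pairs. By submodularity, this gain is at least that of $j$'s first entry in the old process. The total before the entry is no larger. Acceptance means
$$
\text{cost}\cdot\left(1+\frac{\text{total before the entry}}{\text{gain}}\right)\le\beta,
$$
so the entry is accepted.

**Monotonicity for singleton lists.** We show that if $X_i=\{j\}$, this remains true when $j$ lowers his cost. At cost zero, the entry $(i,j)$ is accepted. At a positive lower cost, $j$'s entries keep their relative order. So $(i,j)$ has a smaller ratio and no new predecessors, and it is again accepted. Entries of other suppliers keep their ratios and lose no predecessors, so the rejected ones stay rejected. Hence $j$ is still the output of list $i$.

**Thresholds.** Let $j$ be hired, and let $d_j$ be the sum of the gains of his output entries. Then $\Phi>0$ and $\sum_jd_j=\Phi$. Suppose $j$ is also hired at a report $c'>c_j$. Let $(i,j)$ be his first output entry in that run, and let $\mu$ be its gain. We claim that
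$$
\Phi-d_j\le2\beta\mu/c',\qquad \mu\le d_j+100\,\Phi c_j. \tag{6}
$$

*Greedy lists.* Let $Y_1,\dots,Y_k$ be the prefixes just before this entry in the run with $c'$. Acceptance gives $\sum_l g_l(Y_l)\le\beta\mu/c'$. The entry has least ratio, so $g_l(u\mid Y_l)\le c_u\mu/c'$ for all $l$ and all cheap $u\ne j$. By submodularity and Lemma 1(a),
$$
\Phi-d_j\le\sum_lg_l(X_l\setminus j)\le\sum_lg_l(Y_l)+\frac{\mu}{c'}\sum_lc(X_l)\le\frac{2\beta\mu}{c'} .
$$
Raising $c_j$ does not change list $i$ until the position where $j$ originally appeared. Since $j$ appears in the new list, he appears in the original one, and $Y_i$ contains all his original predecessors. If $j\in X_i$, this gives $\mu\le d_j$. Otherwise $X_i\subseteq Y_i$, and Lemma 1(b) gives $\mu\le100\,\Phi c_j$.

*Singleton lists.* By the monotonicity just proved, $X_i=\{j\}$ at the original cost, so $\mu\le d_j$. If $c'/\mu\le\beta/\Phi$, the first inequality in (6) is immediate. Otherwise, by (5), the entry follows all originally accepted entries of other suppliers. Its total is then at least $\Phi-d_j$, and its acceptance gives the inequality. This proves (6).

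If $d_j\ge\Phi/2$, then $c'\le\beta/4\le4\beta d_j/\Phi$, because only cheap suppliers are hired. Otherwise (6) gives $c'\le4\beta\mu/\Phi\le4\beta d_j/\Phi+8c_j$. In both cases $j$'s threshold is at most $4\beta d_j/\Phi+8c_j$. Summing and using Lemma 1(a) gives $12\beta$. ∎

### D. Proof of Theorem 2

**Suppliers.** The functions passed to the three runs do not depend on costs. By Lemma 2, their union is monotone, and a supplier's threshold is the largest of his three thresholds. For a hired supplier, this maximum is attained in a run that hires him. The thresholds therefore total at most $36\beta<1$. Steps 5–7 do not affect hiring.

**Requesters.** By Lemma 1(c), $\ell_r$ is nondecreasing. It does not depend on $r$'s report. Steps 6 and 7 ensure
$$
\ell_r(h_r)\le x_r\le\ell_r(\Gamma h_r).
$$
A change of report within a tier changes nothing. A move to a higher tier gives at least $\ell_r(\Gamma h_r)$. So $x_r$ is nondecreasing.

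**Welfare.** Fix $r$ with $h_r>0$ and put $h'=\Gamma h_r$. By (3) and submodularity,
$$
h'f_r(H_r)\ge200\,\mathrm{OPT}\,c(H_r),\qquad h'f_r(j)\ge200\,\mathrm{OPT}\,c_j\quad(j\in H_r). \tag{7}
$$
Consider the two runs that define $y_r=\ell_r(h')$. In each, $r$'s output has $f_r$-value at most $y_r$, and the hired set costs at most $\beta$. Since $h\le w$, each run has $\Phi\le\mathrm{OPT}+h'y_r$.

Apply Lemma 1(b) to the greedy run. Using $c(H_r)\le c(G)\le1/50$ and (7),
$$
h'\big(f_r(H_r)-y_r\big)\le100(\mathrm{OPT}+h'y_r)\,c(H_r)\le\tfrac12h'f_r(H_r)+2h'y_r .
$$
Hence $y_r\ge f_r(H_r)/6$.

Now apply Lemma 1(b) to the singleton run. For $j\in H_r$, using $c_j\le1/200$ and (7),
$$
f_r(j)\le\max\{y_r,\ \tfrac12f_r(j)+\tfrac12y_r\}.
$$
Hence $f_r(j)\le y_r$, and so $H_r\subseteq G_r$.

In Step 6, either $S'_r=G_r$, or subadditivity gives $f_r(S'_r)\ge y_r/2$. In both cases $x_r\ge f_r(H_r)/12$. Multiply by $w_r\ge h_r$ and sum over $r$. ∎

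### E. Proof of Theorem 3

**Admissibility.** Fix the coins. Customers' reports are never read, and other requesters receive nothing. Scouts are never hired.

While a non-scout $j$ is active, the run is the same as if he had reported zero. If that run hires him at price $p$, he is hired exactly when $c_j\le p$. Otherwise he is never hired. So the prices paid are the thresholds. Before the last hiring step they total less than $1/2$, and that step adds at most $1/2$.

Each completed round reduces $P$ to at most $3P/4$. Initially $P\le m/2$, so $P\le1/2$ at the start of round $T$ if that round is reached.

For the welfare bound, assume $\mathrm{OPT}>0$ and put $\theta_0=10^{-9}U$. Fix an offset $s$ with $R:=\mathrm{Light}(s)\ge U/808$, together with its $h$, $G$ and $H_r$. These do not depend on the coins of `SampleClock`. By the stopping condition for (3) and the choice of $\Gamma$,
$$
h_rf_r(j\mid H_r)\le\theta_0c_j/\Lambda\qquad(j\in G). \tag{8}
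$$

**Step 1: the partition is good with constant probability.** Let $O$ be the set of cheap suppliers in an optimal solution. That solution has fewer than $200$ other suppliers, so (4) gives
$$
F_w(O)\ge\mathrm{OPT}/2. \tag{9}
$$
Split the requesters into $Z$ and its complement, and split $O$ into scouts and non-scouts. Consider the total value of each requester part for each supplier part. These four values are identically distributed and sum to at least $F_w(O)$. So, with probability at least $1/4$, the value of $Z$ for the scouts in $O$ is at least $\mathrm{OPT}/8$. By (2), $\theta\ge\theta_0$ in that case. We always have $\theta\le10^{-6}U$.

Order $G$ by index and define
$$
a_{rj}=h_rf_r\big(j\mid H_r\cup\{u\in G:u<j\}\big)\qquad(j\in G).
$$
These numbers sum to $R$. Each row sum is at most $\theta_0$ by (8). Each column sum is at most $10^{-6}U$ by (4).

Let $J$ be the set of non-scouts in $G$, and let $N=\sum_{r\in C,\,j\in J}a_{rj}$. Then $\mathbb E N=R/8$. The indicators of two terms are independent unless the terms share a row or column, and their covariance is always at most $1/8$. Thus $\operatorname{Var}N\le(R/8)\cdot2\cdot10^{-6}U$. By Chebyshev's inequality,
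$$
\Pr[N<R/16]\le64\cdot10^{-6}\,U/R<1/8 .
$$
The event $\mathcal E=\{\theta\ge\theta_0,\ N\ge R/16\}$ therefore has probability at least $1/8$. It depends only on the partition of requesters and suppliers.

**Step 2: the batches predict the customers.** Fix a round $t$. Condition on the scouts, $Z$, the earlier batches and the first $t$ orders. This determines $\theta$ and the state at the start of the round. It also determines the at most $m+1$ sets that can occur as $M$ in the round's tests, since suppliers are added in a fixed order.

The remaining requesters are still assigned independently. Each is $T$ times as likely to be a customer as to lie in $B_t$. Fix one of these sets $M$ and one $j\in A$. Put $\sigma=\theta p_j$ and
$$
z_r=\min\{w_rf_r(j\mid M),\sigma/\Lambda\},\qquad X=T\sum_{r\in B_t}z_r,\qquad Y=\sum_{r\in C}z_r .
$$
Each of $X$ and $Y$ is a sum of independent terms in $[0,\sigma/\kappa]$, and they have a common mean $\nu$. For either sum, the Chernoff bounds give
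$$
\Pr[\text{sum}\ge2\nu']\le e^{-\kappa\nu'/(3\sigma)}\ \ (\nu'\ge\nu),\qquad \Pr[\text{sum}\le\nu/2]\le e^{-\kappa\nu/(8\sigma)} .
$$

The event $\{X\ge4\sigma,\ Y<\sigma\}$ has probability at most $e^{-\kappa/4}$: bound $X$ if $\nu\le2\sigma$, and $Y$ otherwise. The same holds for $\{X<4\sigma,\ Y>16\sigma\}$: bound $X$ if $\nu\ge8\sigma$, and $Y$ otherwise.

A union bound over rounds, sets and suppliers has total probability at most $2Tm(m+1)e^{-\kappa/4}\le1/80$. So there is an event $\mathcal A$ of probability at least $79/80$ on which, throughout the run,
$$
j\text{ passes}\ \Rightarrow\ Y\ge\theta p_j,\qquad j\text{ does not pass}\ \Rightarrow\ Y\le16\,\theta p_j. \tag{10}
$$

**Step 3: spending produces welfare.** Let $W$ be the welfare. Let $\zeta\le1$ be the total price of the suppliers hired one at a time. Let $\xi$ be the part of $\zeta$ paid to suppliers who passed just before being hired. By (10), $W\ge\theta\xi$ on $\mathcal A$.

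Condition on the partition and the history of the run. The next such hire is uniform among the unhired members of $A$. The passing suppliers are all unhired, and their prices total more than $P/2$. The expected increment of $\xi$ is therefore at least half that of $\zeta$. Hence
$$
\mathbb E[\xi\,\mathbf 1_{\mathcal E}]\ge\tfrac12\,\mathbb E[\zeta\,\mathbf 1_{\mathcal E}]. \tag{11}
$$

**Step 4: low spending also produces welfare.** Suppose $\mathcal E$ and $\mathcal A$ hold and $\zeta<1/2$. The run then ends by hiring all active suppliers. Every unhired $j\in J$ was removed after failing at a price $p$ with $c_j\le p<2c_j$. By (10) and submodularity, the final set $M$ satisfies
$$
\sum_{r\in C}\min\{w_rf_r(j\mid M),\ \theta c_j/\Lambda\}\le32\,\theta c_j .
$$
This also holds for hired $j\in J$, where the left side is zero. Using (8), $\theta\ge\theta_0$ and $h\le w$,
$$
\frac R{16}\le N\le\sum_{r\in C}h_rf_r(J\mid H_r)\le W+\sum_{j\in J}\sum_{r\in C}h_rf_r(j\mid H_r\cup M)\le W+32\,\theta\,c(G).
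$$
Since $c(G)\le1/50$, $R\ge U/808$ and $\theta\le10^{-6}U$, we obtain $W\ge\theta_0$.

**Step 5: combining the cases.** Put $\Psi=4\xi+\mathbf 1[\zeta<1/2]$, so that $\Psi\le5$. Steps 3 and 4 give $5W\ge\theta_0\Psi$ on $\mathcal E\cap\mathcal A$. By (11),
$$
\mathbb E[\Psi\,\mathbf 1_{\mathcal E}]\ge\mathbb E\big[(2\zeta+\mathbf 1[\zeta<1/2])\,\mathbf 1_{\mathcal E}\big]\ge\Pr[\mathcal E]\ge\tfrac18 .
$$
Therefore $5\,\mathbb EW\ge\theta_0(1/8-5/80)=\theta_0/16$. ∎

### F. Proof of Theorem 4

**Incentives.** In `BestSingle`, the hired supplier stays hired at every report up to $1$, which is his threshold. Suppose reports $w_r<w'_r$ give visibilities $x_r$ and $x'_r$. Adding the two optimality inequalities gives $(w'_r-w_r)(x'_r-x_r)\ge0$. So `BestSingle` is admissible. Theorems 2 and 3 cover the other branches.

**Welfare.** If (4) fails, `BestSingle` has welfare greater than $10^{-6}U$. Assume therefore that (4) holds, so that (9) holds as well.

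For a uniform offset, each $w_r>0$ has $h_r>w_r/2$ with probability $1/L$. By (2) and (9),
$$
\mathbb E_s[\mathrm{Heavy}(s)+\mathrm{Light}(s)]\ge\frac{\mathbb E_sF_h(O)}{101}\ge\frac{F_w(O)}{202L}\ge\frac U{404}.
$$
If some offset has $\mathrm{Light}(s)\ge U/808$, Theorem 3 applies. Otherwise $\mathbb E_s\mathrm{Heavy}(s)\ge U/808$, and Theorem 2 applies. In every case one branch has expected welfare $\Omega(U)=\Omega(\mathrm{OPT}/\log\log m)$.

**Running time.** The allocations take polynomial time, so it remains to compute the payments. In `SampleClock`, suppliers receive their clock prices and requesters pay zero. In `BestSingle`, (1) is read from the upper envelope of at most $m$ lines.

In `Share`, a supplier's threshold is $1/200$, a point where two ratios cross, or a point where an acceptance test is tight. These polynomially many candidates can be computed from the merged list without him. For greedy lists, only his first entry matters.

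Likewise, $\ell_r$ has at most $2m$ jumps on $(0,\infty)$, each at a ratio crossing or a tight acceptance test. In a tier whose floor equals its cap, $x_r$ equals that common value. Only $O(m)$ other tiers need to be simulated to evaluate (1). ∎

### G. Proof of Corollary 1

Let $v_r$ denote $r$'s value and $\psi_r$ her nondecreasing ironed virtual value function. We use Myerson's theorem [2] in its finite-support form [16]. In any Bayesian incentive-compatible, interim individually rational mechanism, $r$'s expected payment is at most $\mathbb E[\psi_r(v_r)x_r]$. Equality holds for a monotone rule that depends on $v_r$ only through $\psi_r(v_r)$ and uses the payments (1) in terms of $v_r$. Here reports are rounded down to the support, and reports below it receive nothing.

Put $w_r=\max\{\psi_r(v_r)-q,0\}$. Give accepting suppliers the notional cost $1/b$, and all others the notional cost $2$. Every mechanism in the benchmark then has expected revenue at most $\mathbb E[\mathrm{OPT}]$.

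Run the allocation rule of Theorem 4 on these inputs, and withhold links from requesters with $w_r=0$. No lump-sum rewards are paid. For each outcome of the coins, $x_r$ is nondecreasing in $v_r$ and depends on it only through $\psi_r(v_r)$. Payments can be computed by rerunning the rule at each support point. The expected revenue is
$$
\mathbb E\sum_r(\psi_r(v_r)-q)\,x_r=\mathbb E\sum_rw_rx_r=\Omega\!\left(\frac{\mathbb E[\mathrm{OPT}]}{\log\log m}\right).\qquad∎
$$

## References

[1] S. Zheng, H. Xie and J. C. S. Lui. Pricing social visibility service in online social networks: Modeling and algorithms. arXiv:2106.10473, 2021.

[2] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[3] Y. Singer. Budget feasible mechanisms. *FOCS*, 2010.

[4] N. Chen, N. Gravin and P. Lu. On the approximability of budget feasible mechanisms. *SODA*, 2011.

[5] C. Papadimitriou, M. Schapira and Y. Singer. On the hardness of being truthful. *FOCS*, 2008.

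[6] S. Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. *STOC*, 2011.

[7] S. Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. *EC*, 2011.

[8] A. Cohen, M. Feldman, D. Mohan and I. Talgam-Cohen. Interdependent public projects. arXiv:2204.08044, 2022.

[9] G. Goel, C. Karande and L. Wang. Single-parameter combinatorial auctions with partially public valuations. arXiv:1007.3539, 2010.

[10] J. Hartline and B. Lucier. Bayesian algorithmic mechanism design. *STOC*, 2010.

[11] M. Feldman, V. Gkatzelis, N. Gravin and D. Schoepflin. Bayesian and randomized clock auctions. *EC*, 2022.

[12] Tight approximation bounds for clock auctions. arXiv:2612.15114, 2026.

[13] X. Bei, N. Chen, N. Gravin and P. Lu. Budget feasible mechanism design: From prior-free to Bayesian. *STOC*, 2012.

[14] P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 2020.

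[15] E. Balkanski, A. Rubinstein and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

[16] E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.
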